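# A finite-difference proof of the Puig–Valero characterization of $r$th-order Hermite models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puig and Valero showed that a count model continuously parameterized by its first $r$ factorial cumulants, on the widest possible domain, is closed under addition and binomial subsampling exactly when it consists of the $r$th-order Hermite distributions. We give a short proof that uses only elementary calculus. Two explicit sums of thinned copies of one variable have the same parameters, and hence the same probability of being zero. This forces the logarithm of the generating function to be a polynomial. Continuity in the parameters is not needed, and the condition on the domain is needed only for sufficiency.

## 1. Introduction

Counts are often pooled, and they are often recorded incompletely. It is therefore natural to ask which statistical models are preserved both by adding independent counts and by discarding each counted item independently with a fixed probability. Puig and Valero [9, Theorem 1] answered this question for models continuously parameterized by their first $r$ factorial cumulants: the probability generating function (pgf) must be the exponential of a polynomial of degree at most $r$. Distributions of this form, called $r$th-order Hermite, were studied by Milne and Westcott [8]. They include the Poisson distribution and the Hermite distribution of Kemp and Kemp [6].

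The proof in [9], which is the only earlier one we know of, first classifies the models having each closure property separately. For subsampling, it passes to parameters that are invariant under thinning and glues real analytic functions into a representation of the whole family, extending a result of Wiuf and Stumpf [12]. For addition, it follows Teicher [11] and solves a multidimensional Cauchy equation on the parameter domain, which is where continuity is used. The two representations are then compared.

The proof given here needs neither classification. It fixes one member of the model and writes down two sums of its thinnings that must have the same distribution. This one identity says that the $(r+1)$th differences of the logarithm of the pgf vanish.

The ingredients have a long history. Thinning as a discrete substitute for scaling is the basis of Steutel and van Harn [10], and Jørgensen and Kokonendji [4] develop the corresponding calculus of factorial cumulants. Identically distributed linear forms were used by Marcinkiewicz [7] to characterize the normal law. Taking differences to show that the logarithm of a transform is a polynomial is the classical method for the Darmois–Skitovich theorem; see Kagan, Linnik and Rao [5] for both topics. Our thinning probabilities form the familiar binomial solution of the Prouhet–Tarry–Escott problem on equal sums of powers, a problem surveyed by Borwein and Ingalls [1]. Equal power sums also underlie moment matching for sums of Bernoulli variables, as in Daskalakis and Papadimitriou [2] and Diakonikolas, Kane and Stewart [3]. Our contribution is the observation that these devices give the theorem of [9] directly.

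Section 2 contains the definitions and the elementary rules for factorial cumulants. The characterization is Theorem 1 in Section 3. In Section 3.1 we note that the proof of necessity also applies to vectors of counts.

## 2. Count models and binomial subsampling

A count random variable takes its values in $\{0,1,2,\ldots\}$. Throughout, $r\ge1$ is a fixed integer.

**Definition 1.** *For a count random variable $X$ and $p\in(0,1]$, the $p$-thinning, or binomial subsampling, of $X$ is $X_p=\sum_{k=1}^{X}\xi_k$, where the $\xi_k$ are Bernoulli$(p)$ variables, independent of each other and of $X$.*

Write $\Phi_X(t)=\mathrm E(t^X)$. Conditioning on $X$ gives the first of the identities

$$\Phi_{X_p}(t)=\Phi_X(1-p(1-t)),\qquad \Phi_{X+Y}(t)=\Phi_X(t)\Phi_Y(t), \tag{1}$$

and the second holds whenever $X$ and $Y$ are independent.

The power series $\Phi_X$ is positive on $(0,1]$ and infinitely differentiable on $(0,1)$. If $\mathrm E(X^r)<\infty$, its first $r$ differentiated series converge uniformly on $[0,1]$. In that case the *factorial cumulants* are defined, using left derivatives, by

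$$\kappa_{(i)}(X)=(\log\Phi_X)^{(i)}(1),\qquad i=1,\ldots,r.$$

Taking logarithms in (1) and differentiating $i$ times at $t=1$ gives, for independent $X$ and $Y$ with finite $r$th moments,

$$\kappa_{(i)}(X_p)=p^i\kappa_{(i)}(X),\qquad \kappa_{(i)}(X+Y)=\kappa_{(i)}(X)+\kappa_{(i)}(Y). \tag{2}$$

A *count model* is a set $\mathcal F$ of distributions of count random variables. We write $X\in\mathcal F$ when the distribution of $X$ is in $\mathcal F$. The model is *parameterized by its first $r$ factorial cumulants* if its members have finite $r$th moments and distinct members have distinct vectors $\theta=(\kappa_{(1)},\ldots,\kappa_{(r)})$. The set of these vectors is the domain $\Theta\subset\mathbb R^r$, and $\Phi(t;\theta)$ is the pgf of the member with parameter $\theta$.

**Definition 2.** *A count model $\mathcal F$ is closed under binomial subsampling if $X\in\mathcal F$ implies $X_p\in\mathcal F$ for every $p\in(0,1]$.*

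**Example 1.** The Bernoulli distributions with mean $\mu\in(0,1]$ form a model parameterized by $\kappa_{(1)}=\mu$. Thinning replaces $\mu$ by $p\mu$, so this model is closed under binomial subsampling. The distributions of $2Y$, with $Y$ Poisson, are also parameterized by their mean. This second model is not closed under binomial subsampling, since thinning produces odd values.

## 3. Characterization

We now bring in the second closure property.

**Definition 3.** *A count model $\mathcal F$ is closed under addition if $X+Y\in\mathcal F$ whenever $X,Y\in\mathcal F$ are independent.*

The second model of Example 1 has this property and the first does not. Models with both properties will be described by the function

$$H(t;\theta)=\exp\left\{\sum_{i=1}^r\frac{\theta_i}{i!}(t-1)^i\right\},\qquad \theta\in\mathbb R^r.$$

Some condition on the domain is necessary for such a model to be closed, as the Poisson distributions with mean in $(1,2)$ show. It is a standing assumption of [9] that $\Theta$ is the *widest possible*: a continuous extension of $\Phi(t;\theta)$ to further parameter values is not a pgf at any of them. When $\Phi=H$ on $\Theta$, applying this assumption to the extension $H$ shows that $\Theta$ contains every $\theta\ne0$ for which $H(\cdot\,;\theta)$ is a pgf. We call such a domain *full*, and use nothing more. The point mass at zero, which corresponds to $\theta=0$, may be admitted or not.

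Our only tool is a standard fact of calculus.

**Lemma 1.** *Let $n\ge1$, let $f$ have $n$ continuous derivatives on $(0,1)$, and for $0<p<p+nh<1$ put*

$$D_hf(p)=\sum_{j=0}^n(-1)^j\binom nj f(p+jh).$$

*Then $D_hf(p)=0$ if $f$ is a polynomial of degree less than $n$. In general, $D_hf(p)/(-h)^n\to f^{(n)}(p)$ as $h\downarrow0$.*

**Proof.** Applying the identity $f(p)-f(p+h)=-h\int_0^1f'(p+hu)\,du$ a total of $n$ times gives

$$D_hf(p)=(-h)^n\int_{[0,1]^n}f^{(n)}\bigl(p+h(u_1+\cdots+u_n)\bigr)\,du_1\cdots du_n.$$

Both assertions follow. $\square$

**Theorem 1.** *Let $\mathcal F$ be a count model parameterized by its first $r$ factorial cumulants $\theta=(\kappa_{(1)},\ldots,\kappa_{(r)})\in\Theta$, and consider the formula*

$$\Phi(t;\theta)=\exp\left\{\sum_{i=1}^r\frac{\kappa_{(i)}}{i!}(t-1)^i\right\},\qquad\theta\in\Theta. \tag{3}$$

(i) *If (3) holds and $\Theta$ is full, then $\mathcal F$ is closed under addition and under binomial subsampling.*

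(ii) *If $\mathcal F$ is closed under addition and under binomial subsampling, then (3) holds.*

*In particular, when the domain is the widest possible, the two closure properties together are equivalent to (3).*

**Proof.** (i) We have

$$H(t;\theta)H(t;\theta')=H(t;\theta+\theta'),\qquad H(1-p(1-t);\theta)=H\bigl(t;(p\theta_1,\ldots,p^r\theta_r)\bigr).$$

By (1), an independent sum or a thinning of members of $\mathcal F$ therefore has a pgf of the form $H(t;\theta^*)$. If $\theta^*\neq0$, then $\theta^*\in\Theta$ because $\Theta$ is full. If $\theta^*=0$, the new variable is almost surely zero. The original variables are then almost surely zero too, so again its distribution is in $\mathcal F$.

(ii) Fix $X\in\mathcal F$, put $n=r+1$, and consider the smooth function

$$f(p)=\log P(X_p=0)=\log\Phi_X(1-p),\qquad 0<p<1.$$

Let $0<p<p+nh<1$. For each $j=0,\ldots,n$ take $\binom nj$ copies of $X_{p+jh}$, all $2^n$ variables being independent. Let $U$ be the sum of those with $j$ even and $V$ the sum of those with $j$ odd. By the two closure properties, $U,V\in\mathcal F$. By (2) and Lemma 1,

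$$\kappa_{(i)}(U)-\kappa_{(i)}(V)=\kappa_{(i)}(X)\sum_{j=0}^n(-1)^j\binom nj(p+jh)^i=0,\qquad i=1,\ldots,r. \tag{4}$$

Thus $U$ and $V$ have the same parameter, and hence the same distribution. A sum of counts is zero exactly when every summand is zero, so independence gives

$$0=\log P(U=0)-\log P(V=0)=\sum_{j=0}^n(-1)^j\binom nj f(p+jh). \tag{5}$$

Dividing by $(-h)^n$ and letting $h\downarrow0$, we get $f^{(r+1)}(p)=0$ for every $p\in(0,1)$. Hence $\log\Phi_X$ is a polynomial of degree at most $r$ on $(0,1)$, and by continuity on $(0,1]$. At $t=1$ its value is $0$ and its $i$th derivative is $\kappa_{(i)}(X)$. This is (3) on $(0,1]$, and therefore as an identity of power series. $\square$

*Remark.* The last sentence of Theorem 1 is the theorem of Puig and Valero, with their hypothesis of continuity in $\theta$ removed. Part (ii) uses the parameterization only once, to pass from (4) to the equality of two distributions. It makes no assumption on the shape of $\Theta$ or on moments of order greater than $r$.

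The construction is easy to see in small cases. For $r=1$, the sum $U$ uses the thinning probabilities $p$ and $p+2h$, while $V$ uses $p+h$ twice. The means agree, so $f(p)+f(p+2h)=2f(p+h)$. Hence $f$ is linear and $X$ is Poisson. For $r=2$, the indices $j$ are $0,2,2,2$ in $U$ and $1,1,1,3$ in $V$. Both lists have sum $6$ and sum of squares $12$, so $U$ and $V$ have the same mean and variance. Hence $f$ has degree at most two, which is the Hermite case.

### 3.1. The multivariate case

Let $X=(X^{(1)},\ldots,X^{(d)})$ be a vector of counts whose components have finite $r$th moments. Write $\Phi_X(t)=\mathrm E\bigl(\prod_k t_k^{X^{(k)}}\bigr)$ and $\mathbf 1=(1,\ldots,1)$. In multi-index notation, the joint factorial cumulants are $\kappa_{(m)}(X)=\partial^m\log\Phi_X(\mathbf 1)$, for $1\le|m|\le r$. Let $X_p$ be obtained by thinning every component with the same probability $p$, using independent Bernoulli sequences. Then (1) holds with $\mathbf 1$ in place of $1$, and (2) holds for $\kappa_{(m)}$ with the factor $p^{|m|}$.

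**Corollary 1.** *Let $\mathcal F$ be a set of distributions of $d$-dimensional count vectors with finite $r$th moments, no two of which have the same joint factorial cumulants of all orders $1\le|m|\le r$. Suppose that $\mathcal F$ is closed under addition and under $X\mapsto X_p$ for every $p\in(0,1]$. Then every $X\in\mathcal F$ satisfies*

$$\Phi_X(t)=\exp\left\{\sum_{1\le|m|\le r}\frac{\kappa_{(m)}(X)}{m!}(t-\mathbf 1)^m\right\}. \tag{6}$$

**Proof.** Form $U$ and $V$ as in the proof of Theorem 1. The computation (4), with exponent $|m|$, shows that they have the same distribution. Fix $t\in(0,1)^d$ and put $f(p)=\log\Phi_X(\mathbf 1-p(\mathbf 1-t))$. This function is smooth on $(0,1)$ and has $r$ continuous derivatives on $[0,1]$. By (1), the alternating sum in (5) now equals $\log\Phi_U(t)-\log\Phi_V(t)$, which is zero. As before, $f$ is a polynomial of degree at most $r$. Since $f(0)=0$, Taylor's formula and the chain rule give

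$$\log\Phi_X(t)=f(1)=\sum_{i=1}^r\frac{f^{(i)}(0)}{i!}=\sum_{1\le|m|\le r}\frac{\kappa_{(m)}(X)}{m!}(t-\mathbf 1)^m.\qquad\square$$

The distributions (6) are the generalized multivariate Hermite distributions of Milne and Westcott [8].
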